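# How Well Can the Stability Parameter Be Estimated? Cross-Validation Beyond Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk control for non-monotonic losses depends on a stability parameter $\beta$ that must be estimated from the calibration data. We study this problem for i.i.d. data, losses in $[0,1]$, and at most $e^d$ parameter values. For empirical risk minimization, uniform convergence gives estimation error of order $\sqrt{d/n}$, and at a prescribed sample size $n\gg d$ no estimator does better in the worst case. We show that such sample sizes are exceptional. For every distribution, on average over $N<n\le 2N$, cross-validation estimates the risk of the fitted parameter with mean absolute error $O(d^{1/6}N^{-1/2}+(d/N)^{2/3})$. It estimates $\beta$ with error $O(d^{1/4}N^{-1/2}+(d/N)^{2/3})$. No stability, convexity or margin condition is needed. Both rates are optimal among all estimators when $d$ lies between a universal constant and $N^{1/3}$. We also show that the bootstrap correction proposed for conformal risk control can fail by order $\sqrt{d/n}$, and we give a half-sample correction that controls the risk with high probability.

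## 1 Introduction

Let $Z_1,Z_2,\ldots$ be i.i.d. datapoints from an unknown distribution $P$, and write $D_{1:n}=(Z_1,\ldots,Z_n)$. Let $\ell(z;\theta)\in[0,1]$ be a loss whose parameter ranges over a set $\Theta$ with $|\Theta|\le e^d$, where $d\ge1$. We write $R$ for the population risk and $\hat R_n$ for the empirical risk on $D_{1:n}$. Let $\mathcal A$ be any deterministic, symmetric empirical risk minimizer (ERM), with arbitrary tie-breaking, and set $\hat\theta_n=\mathcal A(D_{1:n})$. Using only $D_{1:n}$, we would like to estimate
$$
r_n=R(\hat\theta_n)\qquad\text{and}\qquad \beta_n=\mathbb E[r_n]-\mathbb E\big[\hat R_{n+1}(\hat\theta_{n+1})\big]. \tag{1}
$$
The first quantity is the risk of the parameter that is deployed. The second is the smallest $\beta$ for which $\mathcal A$ is $\beta$-stable with respect to itself, in the sense of Angelopoulos (2026).

That paper extends conformal risk control (Angelopoulos et al., 2024) to non-monotonic losses by subtracting a stability parameter from the target level. It estimates the parameter with the bootstrap, and leaves guarantees for this estimate as an open problem.

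Behind that problem is an older one. The training error already estimates $r_n$ to within $O(\sqrt{d/n})$. Can resampling do better with no further assumptions? Kearns and Ron (1999) called bounds of this order *sanity-check bounds*, since they show only that cross-validation is not much worse than the training error. The bounds of Anthony and Holden (1998) and Cornec (2010) are of the same kind. The sharper results we know of either assume stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002; Bayle et al., 2020) or concern the models fitted on the folds (Blum et al., 1999). Stability itself cannot be certified by black-box tests with limited data (Kim and Barber, 2023; see also Luo and Barber, 2024).

Our main theorem shows that cross-validation does do better. For $2\le K\le n$, fix disjoint folds of size $\lfloor n/K\rfloor$, one for each $j\le K$. Fit $\mathcal A$ with the $j$th fold removed, and evaluate its average loss on that fold. Let $\mathrm{CV}_n$ be the mean of these $K$ numbers, and put $\hat\beta_n=\mathrm{CV}_n-\hat R_n(\hat\theta_n)$. We write $\operatorname{avg}_n$ for the average over $n\in\{N+1,\ldots,2N\}$.

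**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $P$, $\ell$ and $\mathcal A$ as above.*

*(a) For every $n$ and every $2\le K\le n$,*
$$
\mathbb E\,(r_n-\mathrm{CV}_n)_+\le C\sqrt K\Big(\frac1{\sqrt n}+\Big(\frac dn\Big)^{3/4}\Big).
$$

*(b) Let $d\le N$ and $K=\max\{2,\lfloor\min(d^{1/3},(N/d)^{1/6})\rfloor\}$. Then*
$$
\operatorname{avg}_n\mathbb E|\mathrm{CV}_n-r_n|\le C\Big(\frac{d^{1/6}}{\sqrt N}+\Big(\frac dN\Big)^{2/3}\Big),
$$
$$
\operatorname{avg}_n\mathbb E|\hat\beta_n-\beta_n|\le C\Big(\frac{d^{1/4}}{\sqrt N}+\Big(\frac dN\Big)^{2/3}\Big).
$$

Part (a) is the direction that matters for risk control. When $K$ is fixed and $d\le n^{1/3}$, it does not depend on the size of $\Theta$. Part (b) improves on uniform convergence whenever $1\ll d\ll N$. By Markov's inequality, its bounds hold, with a larger constant, at 99% of the sample sizes in the range.

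The exponents $1/6$ and $1/4$ cannot be lowered, and the average over $n$ cannot be removed.

**Theorem 2.** *There are universal constants $c,d_0>0$ such that the following hold when $d_0\le d\le N/100$. For each of the four inequalities below, there is a $[0,1]$-valued loss with $|\Theta|\le e^d$ such that, for every ERM and all estimators $e_n=e_n(D_{1:n})$, the inequality holds under some $P$:*
$$
\text{(a)}\quad \operatorname{avg}_n\mathbb E|e_n-r_n|\ge c\,\frac{d^{1/6}}{\sqrt N},\qquad\quad \mathbb E|e_N-r_N|\ge c\sqrt{\frac dN};
$$
$$
\text{(b)}\quad \operatorname{avg}_n\mathbb E|e_n-\beta_n|\ge c\,\frac{d^{1/4}}{\sqrt N},\qquad\quad \mathbb E|e_N-\beta_N|\ge c\sqrt{\frac dN}.
$$

These estimators may know the loss and the algorithm and may use unlimited computation. Thus cross-validation with about $d^{1/3}$ folds is minimax optimal for the averaged error when $d_0\le d\le N^{1/3}$. In this sense the realized risk is strictly easier to estimate than the expected risk. This contrasts with linear regression, where cross-validation is closer to the expected risk (Bates et al., 2024).

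### 1.1 Refitting Barely Increases the Risk

Theorem 1 follows from a comparison of ERM at two sample sizes. More data can increase the risk of an ERM (Loog et al., 2019), but the increase is small. Write $\tau_n=(d^3/n)^{1/4}$.

**Proposition 1.** *Let $n/2\le s<n$ and $w=n-s$. Then*
$$
\mathbb E(r_n-r_s)_+\le \frac{C(1+\tau_n)}{\sqrt w},\qquad \mathbb E(r_n-\mathbb E r_s)_+\le \frac{C(1+\tau_n)}{\sqrt w}+\frac{2\sqrt n}{w}.
$$

Suppose $d\le n^{1/3}$, and suppose we validate a model on $w$ held-out points and then refit on all the data. The refit may select a completely different parameter. Still, the expected increase in risk is at most of order $w^{-1/2}$, the worst-case standard error of the validation itself.

The proof combines three borrowed ideas. They are the soft minimum used in high-dimensional Gaussian approximation (Chernozhukov et al., 2013), the forward–backward martingale decomposition of Lyons and Zheng (1988), and the control of a concave function's slope by averaging over its argument, as in spin glass theory (Ghirlanda and Guerra, 1998).

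Section 2 proves the upper bounds and applies them to conformal risk control. Section 3 gives the examples behind Theorem 2 and the failure of the bootstrap.

## 2 Methods

### 2.1 Setup and Notation

The letters $c,C$ denote positive universal constants that may change between lines. We write $x\asymp y$ when $cy\le x\le Cy$. For a deterministic function $a:\Theta\to\mathbb R$, define
$$
W_t(\theta)=\sqrt t\,\big(\hat R_t(\theta)-R(\theta)\big),\qquad M_t(a)=\min_{\theta}\{W_t(\theta)+a(\theta)\}.
$$
Hoeffding's maximal inequality gives
$$
\mathbb E\|W_t\|_\infty\le\sqrt{\tfrac12\log(2|\Theta|)}\le\sqrt d. \tag{2}
$$
Changing one datapoint changes $M_t(a)$ by at most $t^{-1/2}$. The bounded differences inequalities (Boucheron et al., 2013) therefore give
$$
\operatorname{Var}M_t(a)\le\tfrac14,\qquad \mathbb P\big(|M_t(a)-\mathbb EM_t(a)|\ge u\big)\le2e^{-2u^2}. \tag{3}
$$

### 2.2 Minimum Values are Stable

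Adding $w$ datapoints can move $W_t$ by order $\sqrt{dw/n}$ in the supremum norm. Its minimum moves much less.

**Lemma 1.** *Let $n/2\le s<n$ and $w=n-s$. For every $a$,*
$$
\mathbb E|M_n(a)-M_s(a)|\le C(1+\tau_n)\sqrt{\frac wn},\qquad \big|\mathbb EM_n(a)-\mathbb EM_s(a)\big|\le C\tau_n\sqrt{\frac wn}.
$$

*Proof.* The process $W_t$ has the same regression forward and backward in time. With $q_t=\sqrt{t/(t+1)}$,
$$
\mathbb E[W_{t+1}\mid W_1,\ldots,W_t]=q_tW_t,\qquad \mathbb E[W_t\mid W_{t+1},\ldots,W_n]=q_tW_{t+1}. \tag{4}
$$
The first identity holds by independence. The second holds by exchangeability, which makes the conditional mean of $\hat R_t$ equal to $\hat R_{t+1}$.

Put $\Delta_t=W_{t+1}-W_t$ and $\gamma_t=1-q_t$. The sequence $\gamma_t$ is decreasing, and $\gamma_t\le1/(t+1)$. We have
$$
\Delta_t=\frac{\ell(Z_{t+1};\cdot)-R}{\sqrt{t+1}}-\gamma_tW_t
$$
and $\|W_t\|_\infty\le\sqrt t$. Hence $\|\Delta_t\|_\infty\le C/\sqrt n$ for $s\le t<n$.

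For $\eta>0$, define the soft minimum
$$
F(x)=-\frac1\eta\log\sum_\theta e^{-\eta(x(\theta)+a(\theta))}.
$$
It satisfies $M_t(a)-d/\eta\le F(W_t)\le M_t(a)$, and its gradient is a probability vector on $\Theta$. Let $\pi_t=\nabla F(W_t)$ and $y_t=\langle\pi_t,W_t\rangle$. By (2), $\mathbb E|y_t|\le\sqrt d$.

Let $f_t(u)=F(W_t+u\Delta_t)$. Under the probability vector $\nabla F(W_t+u\Delta_t)$, the variance of $\Delta_t(\theta)$ is $-f_t''(u)/\eta$, and its third central moment is $f_t'''(u)/\eta^2$. Consequently $f_t''\le0$ and $|f_t'''|\le2\eta\|\Delta_t\|_\infty|f_t''|$. The trapezoid formula reads
$$
f_t(1)-f_t(0)=\frac{f_t'(0)+f_t'(1)}2+\varepsilon_t,\qquad \varepsilon_t=-\frac12\int_0^1u(1-u)f_t'''(u)\,du,
$$
so
$$
|\varepsilon_t|\le\frac{C\eta}{\sqrt n}\big(f_t'(0)-f_t'(1)\big). \tag{5}
$$

By (4), we may write
$$
f_t'(0)=\langle\pi_t,\Delta_t\rangle=-\gamma_ty_t+A_t,\qquad f_t'(1)=\langle\pi_{t+1},\Delta_t\rangle=\gamma_ty_{t+1}+B_t. \tag{6}
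$$
Here the $A_t$ are martingale differences, the $B_t$ are reverse martingale differences, and all are bounded by $C/\sqrt n$. Summing over $s\le t<n$ gives
$$
F(W_n)-F(W_s)=\frac12\sum_t(A_t+B_t)+\frac12\sum_t\gamma_t(y_{t+1}-y_t)+\sum_t\varepsilon_t .
$$

The first sum has mean zero. Orthogonality within each of the two sequences bounds its $L^2$ norm by $C\sqrt{w/n}$.

Summation by parts writes the second sum as a linear combination of $y_s,\ldots,y_n$ whose coefficients have total absolute value $2\gamma_s$. Its $L^1$ norm is therefore at most $C\sqrt d/n$.

For the third sum, (6) gives
$$
\mathbb E[f_t'(0)-f_t'(1)]=-\gamma_t\,\mathbb E[y_t+y_{t+1}]\le C\sqrt d/n.
$$
By (5), the third sum has $L^1$ norm at most $C\eta w\sqrt d/n^{3/2}$.

Thus $M_n(a)-M_s(a)$ differs from the mean-zero term $\frac12\sum_t(A_t+B_t)$ by at most
$$
\frac d\eta+\frac{C\eta w\sqrt d}{n^{3/2}}+\frac{C\sqrt d}{n}
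$$
in $L^1$. With $\eta=d^{1/4}n^{3/4}/\sqrt w$, this is at most $C\sqrt w\,(d/n)^{3/4}=C\tau_n\sqrt{w/n}$. Both claims follow. ∎

### 2.3 Guarantees for Empirical Risk Minimization

To pass from minimum values to risks, we view the risk of an ERM as the slope of a concave function.

*Proof of Proposition 1.* Define $G_t(u)=M_t(uR)$. Since $W_t+\sqrt t\,R=\sqrt t\,\hat R_t$, the minimum defining $G_t(\sqrt t)$ is attained at $\hat\theta_t$. Evaluating the objective at $\hat\theta_t$ for other values of $u$ gives
$$
G_t(u)\le G_t(\sqrt t)+(u-\sqrt t)\,r_t .
$$
Let
$$
h=\sqrt n-\sqrt s\ge \frac{w}{2\sqrt n},\qquad L_t=\frac{G_t(\sqrt n)-G_t(\sqrt s)}{h}.
$$
Taking $(t,u)=(n,\sqrt s)$ and then $(t,u)=(s,\sqrt n)$ yields
$$
r_n\le L_n,\qquad L_s\le r_s. \tag{7}
$$
Lemma 1, applied with $a=\sqrt n\,R$ and $a=\sqrt s\,R$, gives $\mathbb E|L_n-L_s|\le C(1+\tau_n)/\sqrt w$. This proves the first claim.

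For the second claim, (7) gives
$$
r_n-\mathbb Er_s\le(L_n-\mathbb EL_n)+\mathbb E[L_n-L_s],
$$
and (3) gives $\mathbb E|L_n-\mathbb EL_n|\le1/h$. ∎

The risk therefore cannot rise by much. It also has a limited distance to fall, so large changes must be rare.

*Proof of Theorem 1.* Let $w=\lfloor n/K\rfloor\ge n/(2K)$ and $s=s(n)=n-w$. By symmetry and convexity, it suffices to bound the error of a single fold, which we take to be the last $w$ points. The average loss of $\hat\theta_s$ on that fold differs from $r_s$ by at most $1/(2\sqrt w)$ in $L^1$. Part (a) now follows from Proposition 1.

For part (b), let $x_t=\mathbb Er_t-\min_\theta R(\theta)$. By (2), $0\le x_t\le2\sqrt{d/t}$. As $n$ runs from $N+1$ to $2N$, the index $s(n)$ moves in steps of $0$ or $1$, so it visits every integer in $[N+1,\,2N-\lfloor 2N/K\rfloor]$. In the sum $\sum_n(x_{s(n)}-x_n)$, all but at most $2N/K$ of the terms $x_{s(n)}$ therefore cancel. Hence
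$$
\operatorname{avg}_n\big(\mathbb Er_{s(n)}-\mathbb Er_n\big)\le\frac CK\sqrt{\frac dN}. \tag{8}
$$
Apply the identity $|x|=2x_+-x$ to $x=r_n-r_s$. Proposition 1 and (8) give
$$
\operatorname{avg}_n\mathbb E|\mathrm{CV}_n-r_n|\le C\Big(\sqrt{\frac KN}+\sqrt K\Big(\frac dN\Big)^{3/4}+\frac1K\sqrt{\frac dN}\Big).
$$
Substituting the stated $K$ proves the first bound.

For the second bound, apply the same identity to $x=r_n-\mathbb Er_s$, where $s$ is now defined using
$$
K'=\max\{2,\lfloor\min(d^{1/4},(N/d)^{1/6})\rfloor\}.
$$
Since $\mathbb E|r_n-\mathbb Er_n|\le2\,\mathbb E|r_n-\mathbb Er_s|$, we obtain
$$
\operatorname{avg}_n\mathbb E|r_n-\mathbb Er_n|\le C\Big(\frac{K'}{\sqrt N}+\sqrt{K'}\Big(\frac dN\Big)^{3/4}+\frac1{K'}\sqrt{\frac dN}\Big)\le C\Big(\frac{d^{1/4}}{\sqrt N}+\Big(\frac dN\Big)^{2/3}\Big).
$$
Finally, $\min_\theta\hat R_n$ has standard deviation at most $1/(2\sqrt n)$, and it differs from $\min_\theta\hat R_{n+1}$ by at most $1/(n+1)$. Thus
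$$
\mathbb E|\hat\beta_n-\beta_n|\le\mathbb E|\mathrm{CV}_n-r_n|+\mathbb E|r_n-\mathbb Er_n|+C/\sqrt n,
$$
which completes the proof. ∎

A covering argument, given in the appendix, extends the result to VC classes.

**Corollary 1.** *Suppose the losses $\ell(\cdot;\theta)$ form a countable class of $\{0,1\}$-valued functions with VC dimension $V\ge1$. Then Theorem 1(b) holds with $d=V\log(eN)$, provided $d\le N$.*

### 2.4 Correcting the Level

Risk control calls for an estimate of the stability parameter that does not fall far below it. One is obtained by measuring the generalization gap on half of the data and dividing by $\sqrt2$. This is the usual rescaling in subsampling (Politis et al., 1999), but here it requires no limiting distribution.

**Corollary 2.** *In the setting of Theorem 1, let $n=2s$. Let $\tilde\beta_n$ be $2^{-1/2}$ times the difference between the average losses of $\hat\theta_s$ on the second and first halves of $D_{1:n}$. Then*
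$$
\beta_n\le\mathbb E\tilde\beta_n+C(d/n)^{3/4}.
$$

*Proof.* Let $\Gamma_t=r_t-\hat R_t(\hat\theta_t)$, so that $\sqrt t\,\Gamma_t=\sqrt t\,r_t-G_t(\sqrt t)$. By (7) and the definition of $L_s$,
$$
\sqrt n\,\Gamma_n\le\sqrt n\,L_n-G_n(\sqrt n),\qquad \sqrt s\,\Gamma_s\ge\sqrt s\,L_s-G_s(\sqrt s)=\sqrt n\,L_s-G_s(\sqrt n).
$$
The second bound of Lemma 1 now gives $\sqrt n\,\mathbb E\Gamma_n\le\sqrt s\,\mathbb E\Gamma_s+C\tau_n$. To finish, use $\beta_n\le\mathbb E\Gamma_n+1/(n+1)$ and $\mathbb E\tilde\beta_n=\mathbb E\Gamma_s/\sqrt2$. ∎

The same rescaling works for the root-finding algorithm of conformal risk control. Order the candidates as $\Theta=\{1,\ldots,m\}$, with $m\le e^d$. Let $\mathcal C_x(D)$ be the first candidate whose empirical risk on $D$ is at most $x$. If there is none, it returns a default action $\bot$, which we assume satisfies $R(\bot)\le\alpha$. Without correction, the risk of conformal risk control can exceed $\alpha$ by order $\sqrt{d/n}$ (Aldirawi et al., 2026).

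Let $n=2s$ and $\delta\in(0,1)$. For a sufficiently large universal constant $C_0$, put
$$
\epsilon=C_0\Big(\sqrt{\frac{\log(2d/\delta)}n}+\Big(\frac dn\Big)^{3/4}\Big),\qquad J=\lceil\sqrt d\,\rceil .
$$
The corrected algorithm has three steps.

1. For each $b\in\{0,\epsilon,\ldots,J\epsilon\}$, compute the pilot $\tilde\theta_b=\mathcal C_{\alpha-\epsilon-b}(D_{1:s})$.
2. Accept $b$ if $\tilde\theta_b=\bot$, or if the average loss of $\tilde\theta_b$ on the second half is at most $\alpha-3\epsilon$. Let $\hat b$ be the smallest accepted value, or $J\epsilon$ if there is none.
3. Output $\hat\theta=\mathcal C_{\alpha-\epsilon-\hat b/\sqrt2}(D_{1:n})$.

**Theorem 3.** *For i.i.d. data and any $[0,1]$-valued loss as above, with probability at least $1-\delta$,*
$$
R(\hat\theta)\le\alpha\qquad\text{and}\qquad \epsilon+\hat b/\sqrt2\le g/\sqrt2+4\epsilon .
$$
*Here $g$ is the maximum of zero and the gaps $R(\tilde\theta_b)-\hat R_s(\tilde\theta_b)$ of the pilots other than $\bot$.*

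The correction thus adapts to the overfitting that actually occurs. When $d\le n^{1/3}$, the remaining term $\epsilon$ depends on $m$ only through $\log\log m$. Ordinary sample splitting would certify the pilot. The theorem certifies the parameter refitted on all the data, at a less conservative level.

*Proof.* Fix $b$, and put $\alpha'=\alpha-\epsilon$, $h=\sqrt n-\sqrt s$ and $\zeta=h\epsilon/2$. For $t\in\{s,n\}$, define
$$
Y_t(\theta)=W_t(\theta)+\sqrt s\,\big(R(\theta)-\alpha'+b\big).
$$
A candidate passes the pilot's test exactly when $Y_s(\theta)\le0$. It passes the final test for this value of $b$ exactly when
$$
Y_n(\theta)+h\big(R(\theta)-\alpha'\big)\le0. \tag{9}
$$
Call a candidate *good* if $R(\theta)\le\alpha'-\epsilon$, and *bad* if $R(\theta)>\alpha'+\epsilon=\alpha$.

For a set $U$ of candidates, write $Y_t(U)=\min_{\theta\in U}Y_t(\theta)$ and $y(U)=\mathbb EY_s(U)$. Both are $+\infty$ if $U$ is empty. Let $j$ be the first index such that $y(\{\text{bad }\theta\le j\})\le-\zeta$, with $j=m+1$ if there is none. This index is deterministic, and it is a bad candidate whenever $j\le m$. Define
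$$
U_1=\{\text{bad }\theta<j\},\qquad U_2=\{\text{bad }\theta\le j\},\qquad U_3=\{\text{good }\theta<j\}.
$$
For $C_0$ large, Lemma 1, (3), Hoeffding's inequality and a union bound show that the following hold for all $J+1$ values of $b$, with probability at least $1-\delta$:

- $|Y_t(U_i)-y(U_i)|<\zeta$ for $t\in\{s,n\}$ and each nonempty $U_i$;
- the second-half average loss of each pilot other than $\bot$ is within $\epsilon$ of its risk;
- $\max_\theta(R-\hat R_n)(\theta)\le\epsilon+J\epsilon/\sqrt2$.

We work on this event. If no value is accepted, the last item gives $R(\hat\theta)\le\alpha$. Otherwise, take $b=\hat b$.

Since $Y_n(U_1)>-2\zeta=-h\epsilon$, no bad candidate before $j$ satisfies (9). This settles the case $j=m+1$.

If $j\le m$, then $Y_s(U_2)<0$, so the pilot is a candidate no later than $j$. It was accepted, so it is good, and hence it belongs to $U_3$. Therefore $Y_s(U_3)\le0$ and $Y_n(U_3)<2\zeta=h\epsilon$. Some good candidate before $j$ then satisfies (9). It follows that $\hat\theta<j$, so $\hat\theta$ is not bad.

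For the second claim, suppose $b\ge g+3\epsilon$. The pilot is then either $\bot$ or has risk at most $\alpha-4\epsilon$, so $b$ is accepted. Hence $\hat b\le g+4\epsilon$, which gives the stated bound. ∎

## 3 Examples

This section proves Theorem 2 and then examines the bootstrap. For Theorem 2 we use losses bounded by a universal constant, since an affine map brings them into $[0,1]$. Each estimation lower bound holds for every choice of tie-breaking.

### 3.1 A Loss that Reads the Sample Size

To make many sample sizes difficult under one distribution, we force ERM to use a different part of $\Theta$ as $n$ changes.

Let each datapoint contain a uniform index $I\in\{1,\ldots,k\}$ and an independent uniform sign $\sigma$. Define
$$
T_n=\frac1n\sum_{i=1}^k\Big|\sum_{t\le n}\sigma_t\mathbf 1\{I_t=i\}\Big|=-\min_{v\in\{\pm1\}^k}\frac1n\sum_{t\le n}\sigma_tv_{I_t},\qquad\mu_n=\mathbb ET_n .
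$$

**Lemma 2.** *If $k\ge2$ and $n\ge200k$, then $\operatorname{Var}T_n\le1/n$, $\mu_n\asymp\sqrt{k/n}$, and $\mu_n-\mu_{n+1}\asymp\sqrt k/n^{3/2}$.*

The proof is in the appendix. In Sections 3.2 and 3.3 we take $k=\lfloor d/2\rfloor$ and $\rho=\sqrt{d/N}$. For $n,n'\in[N,2N]$, the lemma gives
$$
\mu_n\asymp\rho,\qquad|\mu_n-\mu_{n'}|\asymp\rho\,|n-n'|/N. \tag{10}
$$
For $0\le b\le C\rho$ and $v\in\{\pm1\}^k$, define the bounded loss
$$
\phi_{b,v}=(b^2+2b\,\sigma v_I)/\rho .
$$
Its population risk is $b^2/\rho$. Its empirical risk, minimized over $v$, is
$$
\big((b-T_n)^2-T_n^2\big)/\rho. \tag{11}
$$
ERM is therefore drawn to values of $b$ near $\mu_n$.

### 3.2 Lower Bounds: The Realized Risk

We place pools of candidates at regularly spaced sample sizes. Each pool has two types of candidate, in proportions that make the type of its winner ambiguous near that sample size.

*Proof of Theorem 2(a).* Let $\lambda=d^{1/6}/\sqrt N$, so that $\lambda^3=\rho/N$. Let $t_j=N+j\lceil\lambda^{-2}\rceil$, for the $j\ge0$ with $t_j\le2N$. For $\omega\in\{1,2\}$, put
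$$
\nu_{j,\omega}=\lambda\sqrt N\,\cosh(\omega\lambda)^{t_j},\qquad m_j=\lceil\nu_{j,1}+\nu_{j,2}\rceil .
$$
Besides $(I,\sigma)$, each datapoint contains independent signs $\xi_{j,i}$ for $i\le m_j$. A sign of type $\omega$ equals $\pm1$ with probability $e^{\mp\omega\lambda}/(2\cosh\omega\lambda)$. We draw $P$ from a prior under which the types are independent, with probabilities in pool $j$ proportional to $\nu_{j,1}$ and $\nu_{j,2}$.

The parameter is $(j,i,v)$, and its loss is $\phi_{\mu_{t_j},v}-\xi_{j,i}$. There are at most $1+d^{1/3}$ pools, and $\log m_j\le Cd^{1/3}$. Hence $|\Theta|\le e^d$ once $d_0$ is large.

Fix $n\in(N,2N]$. Let $S_{j,i}$ be the sum of the $n$ observed values of $\xi_{j,i}$, and let $x_j=\lambda^2|t_j-n|$. By (11), the pair selected by ERM maximizes
$$
\lambda S_{j,i}-Q_j,\qquad\text{where}\quad Q_j=\frac{\lambda n}\rho(\mu_{t_j}-T_n)^2 .
$$
We have $\lambda n/\rho\asymp\lambda^{-2}$, and (10) gives $|\mu_{t_j}-\mu_n|\asymp\lambda x_j$. The event $E=\{|T_n-\mu_n|\le2\lambda\}$ has probability at least $3/4$ and is independent of the sums $S_{j,i}$. On $E$,
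$$
cx_j^2-C\le Q_j\le C(x_j^2+1)\quad\text{for all }j. \tag{12}
$$

After averaging over the prior, the sums $S_{j,i}$ are independent. Let $u_n$ be the mass function of a sum of $n$ uniform signs. Then
$$
m_j\,\mathbb P(S_{j,i}=y)\asymp\lambda\sqrt N\,u_n(y)\sum_{\omega=1}^2e^{-\omega\lambda y}\cosh(\omega\lambda)^{t_j-n}, \tag{13}
$$
and each factor $\cosh(\omega\lambda)^{t_j-n}$ lies in $[e^{-2x_j},e^{2x_j}]$. By Stirling's formula, $u_n(y)\le C/\sqrt n$ for all $y$, and $u_n(y)\ge c/\sqrt n$ when $|y|\le\sqrt n$ and $y$ has the parity of $n$.

Some pool has $x_j\le2$. For this pool, summing (13) over $0\le y\le1/\lambda$ gives $m_j\mathbb P(S_{j,i}\ge0)\ge c$. So, with probability at least a universal constant $p>0$, this pool contains a nonnegative sum. If it does and $E$ holds, then (12) shows that the winning pair satisfies
$$
\lambda S_{j,i}\ge c_1x_j^2-C_1, \tag{14}
$$
for universal constants $c_1,C_1>0$.

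In the other direction, (13) gives $m_j\mathbb P(\lambda S_{j,i}\ge z)\le Ce^{2x_j-z}$ for every $j$ and $z\ge0$. For $L>0$, the expected number of pairs satisfying both (14) and $\lambda S_{j,i}\ge L$ is therefore at most
$$
C\sum_j\exp\Big(2x_j-\tfrac12(L+c_1x_j^2-C_1)\Big)\le Ce^{-L/2}.
$$
The last step uses that the $x_j$ are spaced at least $1$ apart on each side of $n$. Choose a constant $L$ that makes this bound at most $p/4$. With probability at least $3p/4-p/4=p/2$, the winning pair then has $|\lambda S_{j,i}|\le C$ and $x_j\le C$.

The winning pair is a function of the data. Given the data, its posterior odds of being type 1 rather than type 2 are
$$
e^{\lambda S_{j,i}}\Big(\frac{\cosh\lambda}{\cosh2\lambda}\Big)^{t_j-n}.
$$
On the event just constructed, these odds lie in $[c,C]$. The risk of the winner is $\mu_{t_j}^2/\rho+\tanh(\omega\lambda)$, whose two possible values differ by at least $c\lambda$. Every estimator thus has Bayes error at least $c\lambda$ at each $n$. Averaging over $n$ and choosing a worst $P$ in the support of the prior proves the first inequality.

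For the second inequality, take $n=N$ and $\lambda=\rho/4$. Use only the pool with $t_0=N$, and omit $\phi$ from the loss. Then $\log m_0\le\frac12\log d+d/8\le d$, and the same argument applies with $x_0=Q_0=0$. ∎

### 3.3 Lower Bounds: The Stability Parameter

For $\beta_n$, it suffices to let one coin of uncertain bias choose between two values of $b$.

*Proof of Theorem 2(b).* Let $\gamma=d^{1/4}/\sqrt N$, so that $\gamma^2/\rho=1/\sqrt N$. Put $b_j=j\gamma$ for $0\le j\le\lceil\mu_N/\gamma\rceil+2$. Add to each datapoint an independent sign $\xi$, with mean $\pm H/\sqrt N$ under $P_\pm$. We choose the constant $H$ large, and then choose $d_0$ large in terms of $H$. The parameter is $(j,v)$ and its loss is $\phi_{b_j,v}+(-1)^j\xi$, so $|\Theta|\le e^d$.

By (11), ERM minimizes $(b_j-T_n)^2/\rho+(-1)^j\bar\xi$, where $\bar\xi$ is the sample mean. Couple the samples from $P_+$ and $P_-$ so that they share $(I,\sigma)$ and their signs $\xi$ are ordered. Each of the two selected values $b_j$ is closest to $T_n$ among those whose index has the same parity. The selected indices therefore differ by at most $2$, and the corresponding values of $b_j^2/\rho$ differ by at most $C\gamma$.

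Call $n$ *interior* if $\mu_n/\gamma\in[2i+\frac14,2i+\frac34]$ for some integer $i$. By Lemma 2, $\mu_n/\gamma$ decreases in steps of order $d^{1/4}/N$, over a total range of order $d^{1/4}$. Hence at least a constant fraction of the $n\in(N,2N]$ are interior.

Fix such an $n$. By Chebyshev's inequality, outside an event of probability $16/\sqrt d+2/(H-1)^2$ we have $T_n/\gamma\in(2i,2i+1)$, and $\pm\bar\xi>1/\sqrt N$ under $P_\pm$. In that case ERM selects $2i+1$ under $P_+$ and $2i$ under $P_-$, and
$$
(b_{2i+1}^2-b_{2i}^2)/\rho\ge\gamma\mu_n/\rho\ge c\gamma .
$$
The term involving $\xi$ changes each population risk by at most $H/\sqrt N$. By the coupling, the two values of $\mathbb E\min_\theta\hat R_{n+1}$ differ by at most $2H/\sqrt N$. Therefore
$$
\beta_n(P_+)-\beta_n(P_-)\ge c\gamma .
$$
On the other hand, $\mathrm{KL}(P_+^n\|P_-^n)\le CH^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test between these laws sum to at least $\frac12e^{-CH^2}$. The two expected errors of any estimator of $\beta_n$ thus sum to at least $c\gamma$. Averaging over $n$ proves the first inequality.

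For the second inequality, take $n=N$ and use only $b_0=0$ and $b_1=2\mu_N$. The empirical risk of $j=1$ minus that of $j=0$, each minimized over $v$, is
$$
4\mu_N(\mu_N-T_N)/\rho-2\bar\xi .
$$
Its mean is $\mp2H/\sqrt N$ and its variance is at most $C/N$. For large $H$, ERM therefore selects $j=1$ under $P_+$ and $j=0$ under $P_-$, each with probability at least $3/4$. Since $b_1^2/\rho\asymp\rho$, the two values of $\beta_N$ differ by at least $c\rho$. The same testing argument completes the proof. ∎

### 3.4 The Bootstrap Correction Can Fail

Write $\beta_n(P)$ for the quantity in (1), which is defined for any symmetric algorithm. With infinitely many replicates, and with the algorithm as its own reference, the estimator of Angelopoulos (2026) is
$$
\hat\beta^{\rm boot}=\big(\beta_n(\hat P_n)\big)_+,
$$
where $\hat P_n$ is the empirical distribution. It is essentially the optimism bootstrap, whose downward bias was observed by Efron (1983). That bias can have the full order $\sqrt{d/n}$, and it can defeat risk control.

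**Proposition 2.** *Let $(I,\sigma)$ be as in Section 3.1, and put $\mu=\sqrt{2k/(\pi n)}$.*

*(a) Consider ERM with the losses $(1+\sigma v_I)/2$, for $v\in\{\pm1\}^k$. For fixed $k$, as $n\to\infty$,*
$$
\beta_n\sim\mu/2\qquad\text{and}\qquad\mathbb E\hat\beta^{\rm boot}/\beta_n\to1/\sqrt2 .
$$

*(b) Let $\alpha=1/2$. For each sufficiently large $k$ and all sufficiently large $n$, there is a loss, depending on $n$, with $2^{k+1}$ ordered candidates and a default action of constant loss $\alpha$, such that*
$$
\mathbb E\,R\big(\mathcal C_{\alpha-\hat\beta^{\rm boot}}(D_{1:n})\big)\ge\alpha+\mu/9 .
$$
*Here $\hat\beta^{\rm boot}$ is computed for $\mathcal C_\alpha$.*

The distribution and loss in (a) do not depend on $n$, so averaging over sample sizes does not repair the bootstrap. The proof is in the appendix.

## 4 Discussion

For ERM with a bounded loss, the stability parameter can be estimated at most sample sizes without assuming that it is small. The reason is that minimum values are stable even when minimizers are not. This also gives the one-sided guarantees of Section 2.4, which need no averaging over the sample size.

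The results have limits. They require i.i.d. data, and the two-sided bounds concern ERM over finite or VC classes. We prove optimality only for $d_0\le d\le N^{1/3}$, and we do not know whether the term $(d/N)^{2/3}$ is necessary beyond that range. We have also not tracked constants, which would be needed to use Theorem 3 in practice.

Lemma 1 allows an arbitrary deterministic offset $a$, which is how it covers both ERM and root-finding. It would be useful to know whether it also gives valid corrections when several risks are constrained at once.

## Appendix A: Additional Proofs

*Proof of Corollary 1.* By the covering bound of Haussler (1995), the class has a $1/N$-net $\Theta_0$ in $L^1(P)$ with $\log|\Theta_0|\le Cd$. Let $\theta'$ be the net point assigned to $\theta$.

The sets $\{z:\ell(z;\theta)\ne\ell(z;\theta')\}$ have probability at most $1/N$ and form a class of VC dimension at most $CV$. For such a class, the relative deviation inequality (Boucheron et al., 2005, Section 5.1) says that, with probability at least $1-\delta$, each set contains at most $C(d+\log(1/\delta))$ of the first $2N$ datapoints. Integrating the tail gives
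$$
\mathbb E\sup_\theta|W_t(\theta)-W_t(\theta')|\le Cd/\sqrt N\qquad(N/2\le t\le2N).
$$
Define $G_t(u)$ by an infimum over $\Theta$. For $0\le u\le\sqrt{2N}$, it differs from its counterpart on $\Theta_0$ by at most $Cd/\sqrt N$ in $L^1$.

Inequality (7) remains valid, so each bound in Proposition 1 gains an extra term $Cd/w$. For both $K$ and $K'$, this term is at most $C(d/N)^{5/6}\le C(d/N)^{2/3}$. Also $\mathbb E\|W_t\|_\infty\le C\sqrt d$, so (8) still holds. The rest of the proof of Theorem 1(b) is unchanged. ∎

*Proof of Lemma 2.* Changing one datapoint changes $T_n$ by at most $2/n$, which gives the variance bound.

Let $p_t$ be the probability that $\sum_{j\le t}\sigma_j\mathbf 1\{I_j=1\}=0$. Adding a uniform sign to an integer raises its expected absolute value by $1$ if the integer is zero, and by $0$ otherwise. Hence
$$
\mu_n=\frac1n\sum_{t=0}^{n-1}p_t,\qquad\mu_n-\mu_{n+1}=\frac{\mu_n-p_n}{n+1}.
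$$
Fourier inversion gives
$$
p_t=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac{1-\cos x}k\Big)^t\,dx,
$$
which is nonincreasing in $t$ because $k\ge2$. The inequality $1-\cos x\ge2x^2/\pi^2$ gives $p_t\le\sqrt{k/t}$ for $t\ge1$, so $\mu_n\le3\sqrt{k/n}$.

For $t\ge k$, the integrand is at least $1/2$ on $|x|\le\sqrt{k/t}$, so $p_t\ge\frac17\sqrt{k/t}$. Apply this at $t_0=\lfloor n/200\rfloor\ge k$. By monotonicity, $p_t\ge2\sqrt{k/n}$ for every $t\le t_0$. It follows that $\mu_n-p_n\ge\frac1{200}\sqrt{k/n}$, which proves the remaining claims. ∎

*Proof of Proposition 2.* Let $S\in\mathbb R^k$ have coordinates $S_i=\sum_{t\le n}\sigma_t\mathbf 1\{I_t=i\}$. Let $S^*$ be the same vector for a bootstrap sample of size $n$ or $n+1$. For fixed $k$, the bootstrap central limit theorem for means (Bickel and Freedman, 1981) gives
$$
\sqrt{k/n}\,(S,S^*)\Rightarrow(g,\,g+g'),
$$
where $g$ and $g'$ are independent standard Gaussian vectors. The second moment of each coordinate on the left is bounded by a universal constant. This justifies the limits of expectations below.

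(a) Every candidate has risk $1/2$, so $\beta_n=\mu_{n+1}/2\sim\mu/2$. The stability parameter of an ERM is nonnegative under every distribution, because $\mathbb Er_n\ge\min_\theta R\ge\mathbb E\min_\theta\hat R_{n+1}$. The positive part in $\hat\beta^{\rm boot}$ therefore has no effect. In a bootstrap sample, ERM selects $v_i=-\operatorname{sign}(S_i^*)$ whenever $S_i^*\ne0$. Hence
$$
2\sqrt{n/k}\;\mathbb E\hat\beta^{\rm boot}\to\mathbb E|g_1+g_1'|-\mathbb E\big[g_1\operatorname{sign}(g_1+g_1')\big]=\tfrac12\mathbb E|g_1+g_1'|=\frac1{\sqrt2}\sqrt{\frac2\pi}.
$$

(b) List first the $2^k$ *decoys*, with losses $\alpha+(1.2\mu+\sigma v_I)/n$. Follow them with the $2^k$ *main candidates*, with losses $\alpha+(\mu/2+\sigma v_I)/4$. In what follows, let $n\to\infty$ and then $k\to\infty$. In this limit,
$$
\frac{\|S\|_1}{n\mu}\to1\qquad\text{and}\qquad\frac{\|S^*\|_1}{n\mu}\to\sqrt2
$$
in probability, and both ratios are bounded in $L^2$.

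Since $\sqrt2>1.2$, a bootstrap run of $\mathcal C_\alpha$ selects a decoy with probability tending to one. The loss of a decoy is always within $2/n$ of $\alpha$. Whatever is selected, its empirical risks on the original and bootstrap samples are within $\mu+(\|S\|_1+\|S^*\|_1)/n$ of $\alpha$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\hat\beta^{\rm boot}=o(\mu)$.

Now consider the original sample. With probability tending to one, no decoy passes at any level up to $\alpha$, because $1<1.2$. The smallest empirical risk of a main candidate is $\alpha-\mu/8+o_{\mathbb P}(\mu)$. Thus, with probability tending to one, the corrected algorithm selects a main candidate, whose risk is $\alpha+\mu/8$. Every other output has risk at least $\alpha$, and the claim follows. ∎
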